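\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\Span}[1]{\mathrm{span}\{#1\}}
\newcommand{\C}[1]{\mathcal{C}(#1)}
\newcommand{\Lie}{\mathrm{L}}
\newcommand{\D}{\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE\bf A Sharp Bound for the Linearizability of Flat Two-Input Systems by Prolongations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $d$ be the least dimension of an endogenous dynamic feedback that linearizes a two-input system with $n$ states. We show that for $d\le\max\{5,n+1\}$, the $d$-fold prolongation of one suitably chosen input is static feedback linearizable, locally at generic points. This bound is sharp for every $n\ge3$. We construct polynomial systems that exceed it by one and that no input transformation followed by prolongations, of any order, renders static feedback linearizable on any open set. For $n\ge4$, these systems are $(x,u,\dot u)$-flat.
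\end{abstract}

\section{INTRODUCTION}
\noindent
The notion of flatness goes back to Fliess, L\'evine, Martin and Rouchon \cite{FLMR95}. A control system $\dot x=f(x,u)$ is flat if its state and its input can be recovered from the time derivatives of an output $y=\varphi(x,u,\dot u,\ldots,u^{(q)})$ that has as many components as $u$. Such a system can be linearized by an endogenous dynamic feedback \cite{FLMR99}. The least dimension $d$ of such a feedback is called the difference of the system, and the case $d=0$ is characterized in \cite{JR}. The simplest endogenous feedbacks are prolongations: one transforms the input once and then places chains of integrators in front of the new inputs.

For two inputs, linearizability by a one-fold or a two-fold prolongation is studied in \cite{NR1} and \cite{NR2}. Gst\"ottner, Kolar and Sch\"oberl \cite{GKStest,GKScond} give complete tests for $d\le2$. Their tests rest on the following structural results.
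\begin{itemize}
\item If $d\le2$, then a $d$-fold prolongation of one input suffices. For control-affine systems, this input can be generated by an affine transformation \cite[Thm.~2]{GKStest}.
\item Every $(x,u)$-flat two-input system is linearizable by prolonging one input \cite{GKSprol}, \cite[Thm.~3]{GKStest}.
\end{itemize}
The system in \cite{GKSno} is flat without being $(x,u)$-flat, but it is still linearizable by a four-fold prolongation. Nicolau, Respondek and Li \cite{NRL} show that every flat two-input system is linearizable by successive one-fold prolongations if a new transformation is allowed at each step, and they discuss the relation to prolonging a single input. Prolongations without an input transformation are treated in \cite{Levine}, and systems with more inputs in \cite{HGS}. To our knowledge, it has not been determined how far the two results above extend.

In this contribution we answer this question. The first result remains true, at generic points, for $d\le\max\{5,n+1\}$, where $n=\dim(x)$. For every $n\ge3$ it fails at the next value of $d$, even if both inputs may be prolonged arbitrarily often. In particular, it holds for all systems with $d\le5$ and fails for $d=6$. The statement on affine transformations holds for $d\le4$ and fails for $d=5$. The second result does not extend to $(x,u,\dot u)$-flat systems for any $n\ge4$.

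The range $d\le n+1$ follows quickly from relations in \cite{GKSprol,GKScond}. The remaining case $n=3$, $d=5$ is settled by a lemma on control-affine systems with four states. This lemma overlaps with the classification by Pomet \cite{Pomet} and with results of Avanessoff and Pomet \cite{AP}, and we give a self-contained geometric proof of it. The sharpness of the bound is established by the examples in Section~\ref{se:examples}.

\section{NOTATION}
\noindent
Subscripts on inputs and outputs denote time derivatives, so that $u_1=\dot u$, and $y^j_{[r]}$ stands for $(y^j,y^j_1,\ldots,y^j_r)$. For a multi-index $R=(r_1,r_2)$ we put $y_{[R]}=(y^1_{[r_1]},y^2_{[r_2]})$, $R\pm1=(r_1\pm1,r_2\pm1)$ and $\#R=r_1+r_2$. Inequalities between multi-indices are meant componentwise. We write $\Lie_b$ for the Lie derivative along $b$. For a distribution $D$, we write $D^{(1)}=D+[D,D]$, and $\C{D}$ denotes the distribution of all $c\in D$ with $[c,D]\subset D$.

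\section{PRELIMINARIES}
\noindent
We consider smooth systems
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\quad \dim(x)=n,\quad \dim(u)=2,
\end{equation}
with $\mathrm{rank}(\partial_uf)=2$. Systems $\dot x=a(x)+b_1(x)u^1+b_2(x)u^2$ are called AI-systems, and $D=\Span{b_1,b_2}$ is their input distribution.

All statements are local. We fix a nonempty open set $W$ in the space with coordinates $(x,u,u_1,\ldots)$ and admit flat outputs and transformations defined on any nonempty open subset of $W$. In proofs we shrink this subset whenever needed, so that ranks are constant and functions that do not vanish identically have no zeros. Since $W$ is arbitrary, our positive results hold at generic points of the domain of a minimal flat output. Our negative results hold for every $W$.

The time derivatives of a flat output $y=(y^1,y^2)$ are functionally independent, and
\[
x=F_x(y_{[R-1]}),\qquad u=F_u(y_{[R]})
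\]
with a unique smallest $R\ge(1,1)$. The difference of $y$ is $\#R-n\ge0$. The difference $d$ of the system is the least difference of its flat outputs, and a flat output attaining it is called minimal. The system is static feedback linearizable (SFL) if and only if $d=0$. See \cite{GKStest,GKScond} for these notions and for the interpretation of $d$ as a feedback dimension.

An \emph{input} is any function $w(x,u)$ with $\partial_uw\ne0$. We complete it by a second input $v$ to a transformation $u\mapsto(w,v)$. The $N$-fold prolongation of $w$ is the system with the state $(x,w_{[N-1]})$ and the input $(w_N,v)$. It has the same flat outputs as \eqref{eq:sys}. Prolonging both inputs once is called a total prolongation. The following two facts are immediate from the chain rule. The first is the argument behind the ruled manifold criterion of Rouchon and Sluis \cite{Rouchon,Sluis}.
\begin{enumerate}
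\item[(P1)] Let $y^j_s$ be the highest derivative of $y^j$ on which a tuple of functions $\zeta$ depends. Varying $y^j_{s+1}$ alone leaves $\zeta$ fixed and moves $\dot\zeta$ along a straight line with the direction $\partial\zeta/\partial y^j_s\ne0$. In particular, in a flat system, $\dot\zeta$ is not a function of $\zeta$ unless $\zeta$ is constant.
\item[(P2)] A one-fold prolongation turns $R$ into some $R'$ with $R\le R'\le R+1$, and thus changes the difference of $y$ by at most one. A total prolongation turns $R$ into $R+1$ and preserves the difference.
\end{enumerate}

We call \eqref{eq:sys} \emph{linearizable by prolongations} if there are inputs $w,v$ and integers $N_1\ge N_2\ge0$ such that prolonging $w$ $N_1$ times and $v$ $N_2$ times yields an SFL system. By (P2), the $(N_1-N_2)$-fold prolongation of $w$ alone is then SFL as well.

The image $S_x$ of $f(x,\cdot)$ is the \emph{velocity surface} at $x$. An input $w$ is \emph{straight} if $f(x,\cdot)$ maps every level curve of $w(x,\cdot)$ into a straight line. Equivalently, for a suitable $v$ the system takes the partial affine input form
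\begin{equation}\label{eq:pai}
\dot x=a(x,w)+b(x,w)v .
\end{equation}
Prolonging a straight input yields an AI-system.

Finally, an input is \emph{distinguished} if it is a component of a flat output or a time derivative of such a component. If the input $y^1_k$ is distinguished, then $y^1,\ldots,y^1_{k-1}$ are functions of $x$, so $k$ is the relative degree of $y^1$.

The next three lemmas adapt arguments from \cite{GKSprol,GKStest,GKScond}. All lemmas are proven in Section~\ref{se:proofs}.

\begin{lemma}\label{lem:comp}
Let $y$ be a flat output of \eqref{eq:sys}. Then $y^1$ is a function of $(x,u)$ if and only if $r_2\le n$. In this case, its relative degree is $k=n-r_2$ and the input $w=y^1_k$ is straight. Furthermore, for every $N\ge\#R-n$, the tuples
\[
(x,w_{[N-1]})\quad\text{and}\quad(y^1_{[k+N-1]},y^2_{[r_2-1]})
\]
are functions of each other, so the $N$-fold prolongation of $w$ is SFL.
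\end{lemma}

\begin{lemma}\label{lem:crit}
The system \eqref{eq:sys} is linearizable by prolongations if and only if it has a distinguished input, that is, if and only if it has a flat output with $\min\{r_1,r_2\}\le n$.
\end{lemma}

\begin{lemma}\label{lem:char}
Let $\dot x=a(x)+g(x)w+b(x)v$ be an AI-system with a non-involutive input distribution $D$. If the $N$-fold prolongation of $w$ is SFL for some $N\ge2$, then $b\in\C{D^{(1)}}$. In particular, if the time derivative of a function $\psi(x)$ is a distinguished input, then $\psi$ is annihilated by a nonzero vector field in $D\cap\C{D^{(1)}}$.
\end{lemma}

\section{THE EXACT BOUND}
\noindent
Our main results are the following two theorems.

\begin{theorem}\label{thm:pos}
Let \eqref{eq:sys} be flat with the difference $d$.
\begin{enumerate}
\item[(a)] If $d\le\max\{5,n+1\}$, then at generic points there is an input whose $d$-fold prolongation is SFL.
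\item[(b)] If \eqref{eq:sys} is an AI-system and $d\le\max\{4,n-1\}$, then this input can be chosen affine in $u$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:neg}
The following systems exist. They have the stated properties on every nonempty open set.
\begin{enumerate}
\item[(a)] For every $n\ge3$, a polynomial flat system \eqref{eq:sys} with $d=\max\{5,n+1\}+1$ that is not linearizable by prolongations. For $n\ge4$, it has a flat output that depends on $(x,u,u_1)$ only.
\item[(b)] A polynomial flat AI-system with $n=4$ and $d=5$ that no affine input transformation followed by prolongations renders SFL.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:pos} is derived below. Theorem~\ref{thm:neg} is established in Section~\ref{se:examples}.

\subsection{Sufficiency of the bound}
\noindent
We need two results on AI-systems of low dimension. The first is known, see e.g.\ \cite{Pomet}. The second is the lemma mentioned in the introduction.

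\begin{lemma}\label{lem:small}
A flat AI-system with $n=3$ has $d\le1$. A flat AI-system with $n=4$ and an involutive input distribution has $d=0$.
\end{lemma}

\begin{lemma}\label{lem:four}
If an AI-system with $n=4$ has a flat output with $R=(4,4)$, then it also has a flat output with a difference of at most $3$.
\end{lemma}

Let $y$ be a minimal flat output with $r_1\ge r_2$. Systems with $n=2$ are SFL, so we assume $n\ge3$.

We begin with (b). If $r_2\le n-1$, then $y^1$ has a positive relative degree by Lemma~\ref{lem:comp}. The input $w$ in that lemma is then the time derivative of a function of $x$, so it is affine in $u$ and we are done. If $r_2\ge n$, then $d\ge n$, and the assumption on $d$ gives $n\le d\le4$. Lemma~\ref{lem:small} excludes $n=3$. For $n=4$ we get $R=(4,4)$, and Lemma~\ref{lem:four} contradicts the minimality of $y$.

In (a), Lemma~\ref{lem:comp} settles the case $r_2\le n$. If $r_2\ge n+1$, then $d\ge n+2$, and the assumption on $d$ leaves only
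\[
n=3,\qquad d=5,\qquad R=(4,4).
\]
We show that this case cannot occur. By Lemma~\ref{lem:small}, the system has no AI representation on any open subset. We may therefore assume that the second fundamental form of $S_x\subset\mathbb R^3$ vanishes nowhere, so at most two straight lines in $S_x$ pass through each point.

Varying $(y^1_4,y^2_4)$ moves $\dot x$ over an open piece of an affine subspace, and this piece lies in $S_x$. The subspace is thus a line. Its direction is smooth and has at most two possible values for each $(x,u)$, so locally it depends on $(x,u)$ only. Let $w$ be an input whose level curves are the integral curves of this direction field. Then $w$ is straight and does not depend on $y^1_4$ or $y^2_4$. Prolonging $w$ yields an AI-system with four states for which still $R=(4,4)$. Lemma~\ref{lem:four} and (P2) now give $d\le4$, a contradiction. This proves Theorem~\ref{thm:pos}.

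\begin{remark}
The restriction $n\ge4$ in the last sentence of Theorem~\ref{thm:neg}(a) is necessary. For a flat output depending on $(x,u,u_1)$, Lemma~\ref{lem:comp} applied to the total prolongation gives $r_j\le n+1$. For $n=3$ this implies $d\le5$, so Theorem~\ref{thm:pos} applies.
\end{remark}

\subsection{Raising the state dimension}
\noindent
The following lemma reduces Theorem~\ref{thm:neg}(a) to the cases $n=3$ and $n=4$.

\begin{lemma}\label{lem:add}
Let $w$ be an input whose level curves are mapped by $f(x,\cdot)$ to curves with nowhere vanishing curvature. Then the one-fold prolongation of $w$ turns the multi-index $R$ of every flat output into $R+1$.
\end{lemma}

Such a prolongation raises both $n$ and $d$ by one. By Lemma~\ref{lem:crit}, it does not affect linearizability by prolongations.

\section{EXAMPLES}\label{se:examples}

\subsection{An $(x,u,u_1)$-flat system with four states}
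\noindent
Consider the system
\begin{equation}\label{eq:four}
\begin{aligned}
\dot x^1&=u^2, & \dot x^3&=x^1x^2+\tfrac12(u^1)^2u^2,\\
\dot x^2&=(x^1)^2+u^1u^2, & \dot x^4&=2x^2-3x^1u^1 .
\end{aligned}
\end{equation}
We replace $(x,u^1)$ by the coordinates
\begin{gather*}
\lambda=x^1,\qquad q=u^1,\qquad p=x^2-x^1u^1,\\
\xi^1=x^4+\tfrac12(u^1)^2,\qquad \xi^2=x^3-x^2u^1+\tfrac12x^1(u^1)^2,
\end{gather*}
and put $\tau=u^1_1-x^1$. Differentiation gives $\dot\lambda=u^2$ and
\begin{equation}\label{eq:Pi}
\begin{aligned}
\dot\xi^1&=2p+q\tau, & \dot p&=-\lambda\tau,\\
\dot\xi^2&=-p\tau, & \dot q&=\lambda+\tau .
\end{aligned}
\end{equation}
We regard \eqref{eq:Pi} as a system with the state $(\xi,p,q)$ and the input $(\tau,\lambda)$. Prolonging $\lambda$ in \eqref{eq:Pi} and prolonging $u^1$ in \eqref{eq:four} yield the same system. Hence \eqref{eq:four} and \eqref{eq:Pi} have the same flat outputs.

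\emph{Flatness.} Put
\[
y^1=\tau,\qquad y^2=\xi^2+\tau\xi^1 .
\]
These are functions of $(x,u,u_1)$. With $c=p+q\tau$ we have $\dot c=\tau^2+q\tau_1$ and $\dot\xi^1=2c-q\tau$, and therefore
\[
y^2_1=\tau c+\tau_1\xi^1,\qquad y^2_2=3\tau_1c+\tau_2\xi^1+\tau^3 .
\]
Where $\tau(\tau\tau_2-3\tau_1^2)\ne0$, these equations determine $c$, $\xi^1$ and $\xi^2$ from derivatives of $y$ of order at most two. Then $q=(2c-\dot\xi^1)/\tau$ and $p=c-q\tau$ require order three, and $\lambda=\dot q-\tau$ requires order four. So $y$ is a flat output of \eqref{eq:four} with $R\le(5,5)$, and $d\le6$.

\emph{No linearization by prolongations.} Suppose that \eqref{eq:four} has a distinguished input $\psi$. We follow $\psi$ and its time derivatives through four systems that have the same flat outputs.

\emph{Step 1.} Let $x^1u^2\ne0$. Along a straight line in the velocity surface of \eqref{eq:four}, the equations for $\dot x^4$ and $\dot x^1$ show that $u^1$ and $u^2$ are affine functions of the line parameter. The other two equations show that $u^1u^2$ and $(u^1)^2u^2$ are affine too. This forces $u^1$ to be constant. Since $\psi$ is straight by Lemma~\ref{lem:comp}, we obtain $\psi=\psi(x,u^1)$.

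\emph{Step 2.} Thus $\psi$ is a function of the state $(\xi,p,q,\lambda)$ of the prolonged system, and $\dot\psi$ is a distinguished input of that system. It is an AI-system with the input vector fields $\partial_\lambda$ and
\[
g=q\partial_{\xi^1}-p\partial_{\xi^2}-\lambda\partial_p+\partial_q .
\]
We have $D^{(1)}=\Span{\partial_\lambda,\partial_p,g}$ and $[\partial_p,g]=-\partial_{\xi^2}\notin D^{(1)}$. Hence $D\cap\C{D^{(1)}}=\Span{\partial_\lambda}$. Lemma~\ref{lem:char} gives $\psi=\psi(\xi,p,q)$. Since $\dot\psi$ is an input, $\Lie_g\psi\ne0$.

\emph{Step 3.} Consequently, $e=\dot\psi$ is a distinguished input of \eqref{eq:Pi} that depends on $\tau$. For $p\ne0$, the functions $\tau$, $\lambda$ and $\lambda\tau$ are affine along every straight line in the velocity surface of \eqref{eq:Pi}. So $\tau$ or $\lambda$ is constant along such a line. As $e$ is straight and depends on $\tau$, we get
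\[
0=\partial_\lambda e=\partial_q\psi-\tau\,\partial_p\psi
\]
for all $\tau$ in an interval. Hence $\psi=\psi(\xi)$. With $\alpha=\partial_{\xi^1}\psi$ and $\beta=\partial_{\xi^2}\psi$, which are not both zero,
\[
e=(2\alpha-\beta\tau)p+\alpha\tau q .
\]

\emph{Step 4.} Define $\nu$ by
\[
\tau\nu=\beta p+(2\beta\tau-\alpha)q .
\]
The last two equations are linear in $(p,q)$ with the determinant $-2(\beta\tau-\alpha)^2$. At generic points, we can therefore use $(\xi,e,\nu,\tau)$ as coordinates in place of $(\xi,p,q,\tau)$, with
\begin{equation}\label{eq:pq}
p=\frac{\alpha\tau^2\nu-(2\beta\tau-\alpha)e}{2(\beta\tau-\alpha)^2},\quad
q=\frac{(\beta\tau-2\alpha)\tau\nu+\beta e}{2(\beta\tau-\alpha)^2}.
\end{equation}
Modulo $\D\xi^1$ and $\D\xi^2$, one has
\[
\tau^2\D\nu-\D e=2(\beta\tau-\alpha)(\D p+\tau\,\D q).
\]
Because $\dot p+\tau\dot q=\tau^2$, we obtain a system
\begin{equation}\label{eq:Xi}
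\dot\xi=F(\xi,e,\nu,\tau),\quad \dot e=w,\quad \dot\nu=\frac{w}{\tau^2}+h(\xi,e,\nu,\tau)
\end{equation}
with the state $(\xi,e,\nu)$ and the input $(\tau,w)$. Since $\partial_\lambda\dot e=\tau(\beta\tau-\alpha)\ne0$, prolonging $\tau$ in \eqref{eq:Pi} and in \eqref{eq:Xi} yields the same system. So $w=\ddot\psi$ is a distinguished input of \eqref{eq:Xi}, and it must be straight.

Fix a generic state of \eqref{eq:Xi}, so that $\nu\ne0$. By \eqref{eq:Pi} and \eqref{eq:pq}, the components of $F$ are rational functions of $\tau$. One of them, say $\rho(\tau)$, is unbounded for $\tau\to\infty$. Indeed, if $\beta\ne0$, then $p$ stays bounded and $q\to\nu/(2\beta)$, so we take $\rho=2p+q\tau$. If $\beta=0$, then $p=(e+\tau^2\nu)/(2\alpha)$, and we take $\rho=-p\tau$.

As $w$ is straight, $w\tau^{-2}+h$ is an affine function of $\rho(\tau)$ for each fixed value of $w$ in an interval. Subtracting these relations for two values of $w$ gives
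\[
\tau^{-2}=c_0+c_1\rho(\tau),\qquad c_1\ne0,
\]
for $\tau$ in an interval. This is an identity between rational functions, and letting $\tau\to\infty$ gives a contradiction.

By Lemma~\ref{lem:crit}, the system \eqref{eq:four} is not linearizable by prolongations, and all of its flat outputs have $R\ge(5,5)$. Hence $d=6$.

\subsection{Systems with more than four states}
\noindent
In \eqref{eq:four}, put $w=u^1-u^2$. Along a level curve of $w$, the pair $(\dot x^1,\dot x^2)$ traces a parabola, so Lemma~\ref{lem:add} applies. The prolonged system is polynomial and has the inputs $(w_1,u^2)$. Its equations for $\dot x^1$ and $\dot x^2$ are still linear and quadratic in $u^2$, respectively, and do not contain $w_1$. We can thus apply the lemma again to the input $w_1-u^2$, and so on.

For every $n\ge4$, this yields a polynomial system with $d=n+2$ that is not linearizable by prolongations. The flat output $y$ remains a function of the state, the input and its first derivative. This proves Theorem~\ref{thm:neg}(a) for $n\ge4$.

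\subsection{A system with three states}
\noindent
Consider the system
\begin{equation}\label{eq:three}
\dot x^1=u^2-2u^1,\quad \dot x^2=u^1u^2,\quad \dot x^3=x^2(u^2-u^1).
\end{equation}
\emph{Flatness.} With $\delta=-2(u^1)^2/u^1_1$, put
\[
y^1=x^1+\delta,\quad p=x^2+u^1\delta,\quad z=x^3+x^2\delta+\tfrac12u^1\delta^2 .
\]
Then $\dot p=u^1y^1_1$ and $\dot z=p(y^1_1+u^1)$. Defining $y^2$ by the first of the equations
\[
y^2=zy^1_1-\tfrac12p^2,\qquad y^2_1=zy^1_2+p(y^1_1)^2,
\]
we obtain the second by differentiation. The Jacobian of these equations with respect to $(z,p)$ is $(y^1_1)^3+py^1_2$. It is generically nonzero, since $y^1_2$ depends on $u^1_3$ whereas $p$ and $y^1_1$ do not. So $z$ and $p$ are functions of $(y^1_{[2]},y^2_{[1]})$, and $u^1=\dot p/y^1_1$ is a function of $(y^1_{[3]},y^2_{[2]})$. Hence $\delta$ and $x$ are functions of $(y^1_{[4]},y^2_{[3]})$. Thus $R\le(5,4)$ and $d\le6$.

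\emph{No linearization by prolongations.} For $x^2\ne0$, the straight lines in the velocity surface are given by $u^1=\mathrm{const}$ and $u^2=\mathrm{const}$. A distinguished input would therefore have the form $\psi(x,u^j)$ with $\partial_{u^j}\psi\ne0$, for $j=1$ or $j=2$. Prolonging $u^j$ yields an AI-system with the input vector fields $\partial_{u^j}$ and
\[
\partial_{x^1}+u^1\partial_{x^2}+x^2\partial_{x^3}
\quad\text{or}\quad
-2\partial_{x^1}+u^2\partial_{x^2}-x^2\partial_{x^3},
\]
respectively. In both cases, $D^{(1)}=D+\Span{\partial_{x^2}}$, and the bracket of $\partial_{x^2}$ with the second vector field is $\pm\partial_{x^3}\notin D^{(1)}$. Hence
\begin{equation}\label{eq:char}
D\cap\C{D^{(1)}}=\Span{\partial_{u^j}}.
\end{equation}
Lemma~\ref{lem:char} gives $\partial_{u^j}\psi=0$, a contradiction. So \eqref{eq:three} is not linearizable by prolongations, and Theorem~\ref{thm:pos} shows that $d=6$. This completes the proof of Theorem~\ref{thm:neg}(a).

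\begin{remark}
The system \eqref{eq:three} belongs to the class studied in \cite{AP} and lies in the part of that class which is conjectured there not to be flat. The orders $3$ and $4$ of its parameterization are the lowest ones not excluded by \cite[Thm.~5.4]{AP}. The proof of Theorem~\ref{thm:neg}(a) for $n\ge4$ does not use this system.
\end{remark}

\subsection{An AI-system with four states}
\noindent
Consider the AI-system obtained from \eqref{eq:three} by prolonging $u^1$. The flat output above still has $R\le(5,4)$, so $d\le5$. By (P2), $d=5$.

Suppose that an affine input transformation followed by prolongations renders this system SFL. Then the $N$-fold prolongation of some affine input $w$ is SFL, and $N\ge5$ by (P2). By Lemma~\ref{lem:char} and \eqref{eq:char}, the vector field multiplying the other input is collinear with $\partial_{u^1}$. So $w$ does not depend on $u^1_1$, that is, $w=w(x,u^1,u^2)$ with $\partial_{u^2}w\ne0$. But then $(u^1,w)$ is an input transformation of \eqref{eq:three}, and prolonging $u^1$ once and $w$ $N$ times renders \eqref{eq:three} SFL. This is impossible, which proves Theorem~\ref{thm:neg}(b).

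\section{CONCLUSIONS}
\noindent
For each $n\ge3$, we have found the largest difference up to which all flat two-input systems with $n$ states are generically linearizable by prolongations. A search over one input transformation followed by prolongations can thus detect every system with $d\le5$, but not every system with $d=6$. For AI-systems and affine transformations, the corresponding values are $4$ and $5$. We have not turned Theorem~\ref{thm:pos} into an algorithmic test, and we leave open whether the bound $n-1$ in its part (b) is sharp for $n\ge5$.

\section{PROOFS}\label{se:proofs}

\subsection*{Proof of Lemma \ref{lem:comp}}
\noindent
Let $y^1$ be a function of $(x,u)$. Its relative degree $k$ is finite, since its time derivatives are independent. Complete $w=y^1_k$ by a second input $v$. The velocity $\dot x$ depends on $y^2_{r_2}$, while $x$ and $w$ do not. So the highest derivative of $y^2$ occurring in $v_i$ is exactly $y^2_{r_2+i}$. If we expand $\D y^2_l$ with $l<r_2$ in the basis formed by $\D x$, $\D w_i$ and $\D v_i$, then no $\D v_i$ can occur. Consequently,
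\[
\Span{\D x,\D w,\D w_1,\ldots}=\Span{\D y^2_{[r_2-1]},\D y^1,\D y^1_1,\ldots}.
\]
Modulo all $\D y^1_i$, the left side has dimension $n-k$ and the right side has dimension $r_2$. Hence $k=n-r_2$, and in particular $r_2\le n$.

For $N\ge\#R-n=r_1-k$, the $n+N$ independent functions $(x,w_{[N-1]})$ are functions of the $n+N$ functions $(y^1_{[k+N-1]},y^2_{[r_2-1]})$. Locally, the converse thus holds too. Varying $y^2_{r_2}$ alone fixes $x$ and $w$ and moves $\dot x$ along a straight line by (P1). So $w$ is straight.

Conversely, let $r_2\le n$. After sufficiently many, say $l$, total prolongations, $y^1$ is a function of the state and the input. By the first part and (P2), its relative degree is $(n+2l)-(r_2+l)\ge l$. So $y^1_l$ is a function of $(x,u_{[l]})$, and $y^1$ is a function of $(x,u)$.\hfill\QED

\subsection*{Proof of Lemma \ref{lem:crit}}
\noindent
By Lemma~\ref{lem:comp}, the two conditions are equivalent and sufficient. For necessity, let the $N$-fold prolongation of $w$ be SFL. Let $y$ be a flat output of the prolonged system whose multi-index $R'$ satisfies $\#R'=n+N$. Then $R\le R'$. If $N=0$, we are done. Otherwise, $w$ depends on some $y^j_i$, say with $j=1$. The state variable $w_{N-1}$ then depends on a derivative of $y^1$ of order at least $N-1$. Hence $r'_1\ge N$ and $r_2\le r'_2\le n$.\hfill\QED

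\subsection*{Proof of Lemma \ref{lem:char}}
\noindent
For an SFL AI-system, the input vector fields and their brackets with the drift span an involutive distribution \cite{JR}. For the prolonged system, this distribution is
\[
\Span{\partial_{w_{N-1}},\partial_{w_{N-2}},b,[a,b]+w[g,b]}.
\]
Its involutivity implies
\[
b\wedge([a,b]+w[g,b])\wedge([b,[a,b]]+w[b,[g,b]])=0
\]
for all $w$ in an interval. The coefficient of $w^2$ gives $[b,[g,b]]\in\Span{b,[g,b]}$, and hence $b\in\C{D^{(1)}}$.

For the last claim, take the affine input $w=\dot\psi$. Then $\Lie_b\psi=0$, and by Lemma~\ref{lem:comp} all sufficiently long prolongations of $w$ are SFL.\hfill\QED

\subsection*{Proof of Lemma \ref{lem:small}}
\noindent
Let $n=3$. If $D$ is involutive, let $\psi$ be a first integral of $D$. Then $\dot\psi$ is a function of $x$, and it is independent of $\psi$ by (P1). Together with a coordinate completing $(\psi,\dot\psi)$, the function $\psi$ forms a flat output with difference $0$. If $D$ is not involutive, Darboux's theorem provides coordinates in which $D$ is annihilated by $\D x^2-x^3\D x^1$. Then $\dot x^2=h(x)+x^3\dot x^1$, where $\dot x^1$ is an input. At generic points this equation can be solved for $x^3$, so $(x^1,x^2)$ is a flat output with $R\le(2,2)$.

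Let $n=4$, and let $\zeta=(\zeta^1,\zeta^2)$ be independent first integrals of $D$. By (P1), at least three of the functions $(\zeta,\dot\zeta)$ of $x$ are independent. If all four are, then $\zeta$ is a flat output with difference $0$. Otherwise, $\dot\zeta$ ranges over a curve for fixed $\zeta$, and this curve is straight by (P1). So $\dot\zeta=a(\zeta)+b(\zeta)s$ with a function $s(x)$ independent of $\zeta$. Let $\psi(\zeta)$ be a first integral of $b$. Then $\dot\psi$ is a function of $\zeta$ that is independent of $\psi$ by (P1). Hence $\ddot\psi$ is a function of $(\zeta,s)$ that depends on $s$. Together with a coordinate completing $(\psi,\dot\psi,\ddot\psi)$, the function $\psi$ forms a flat output with difference $0$.\hfill\QED

\subsection*{Proof of Lemma \ref{lem:four}}
\noindent
Let $y$ have $R=(4,4)$, and suppose that there is no flat output with a difference of at most $3$ on any open subset. By Lemma~\ref{lem:small}, $D$ is not involutive.

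\emph{Step 1: Reduction to three states.} By Lemma~\ref{lem:comp}, $w=y^1$ is a straight input. We can thus write the system in the form \eqref{eq:pai} with $b(x,w)\in D$. Prolonging $w$ yields an AI-system with the input distribution $E=\Span{\partial_w,b}$ and the distinguished input $w_1$.

If $b\wedge\partial_wb\ne0$, then $E^{(1)}=\Span{\partial_w}+D$. Lemmas~\ref{lem:comp} and \ref{lem:char} give $b\in\C{E^{(1)}}$. Since $b$ is a nonzero combination of $b_1$ and $b_2$, this implies $[b_1,b_2]\in D$, which is excluded. So the direction of $b$ does not depend on $w$.

Choose coordinates $x=(z,s)$ in which this direction is $\partial_s$. After an affine input transformation, the system consists of $\dot s=u^2$ and
\begin{equation}\label{eq:red}
\dot z=a(z,s)+g(z,s)u^1,\qquad \dim(z)=3,
\end{equation}
and $w=w(z,s,u^1)$. Since $D$ is not involutive, $g\wedge\partial_sg\ne0$. So at generic points, \eqref{eq:red} is a two-input system with the state $z$ and the input $(s,u^1)$. Its total prolongation has the state $(x,w)$ and the multi-index $(4,4)$. By (P2), $y$ has the multi-index $(3,3)$ for \eqref{eq:red}, and \eqref{eq:red} has no flat output with a difference of at most $2$. By Lemma~\ref{lem:small}, it has no AI representation on any open subset.

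The velocity surface of \eqref{eq:red} is therefore not planar. It carries the two transversal families of straight lines $s=\mathrm{const}$ and $w=\mathrm{const}$. By a classical theorem \cite{HCV}, a non-planar doubly ruled surface in $\mathbb R^3$ is locally part of a hyperbolic paraboloid or of a one-sheeted hyperboloid. The quadric is uniquely determined by finitely many points of the surface, so it depends smoothly on $z$.

\emph{Step 2: The quadric is a hyperboloid.} Write \eqref{eq:red} as $\dot z=\alpha(z,w)+\beta(z,w)v$. On either quadric, the direction of the ruling varies regularly, so $\beta\wedge\partial_w\beta\ne0$. By Lemma~\ref{lem:comp}, $y^2$, $y^2_1$ and $y^2_2$ are functions of $(z,w,w_1,w_2)$. Hence $y^2=\varphi(z,w)$. The coefficients of $v$ in $y^2_1$ and $y^2_2$ vanish for all $w_1$, which gives
\begin{equation}\label{eq:phi}
\Lie_\beta\varphi=0,\qquad \Lie_\beta\partial_w\varphi=0,\qquad \Lie_\beta\Lie_\alpha\varphi=0 .
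\end{equation}
By the first two equations, the nonzero form $\D_z\varphi$ has the kernel $\Span{\beta,\partial_w\beta}$.

On a hyperbolic paraboloid, the lines of one family are parallel to a fixed plane. This kernel would then be independent of $w$, and $\varphi$ would be a function of $w$ and of a single function $\psi(z)$. So $(w,\psi)$ would be a flat output of \eqref{eq:red} whose second component has a positive relative degree. By Lemma~\ref{lem:comp}, its multi-index would be at most $(2,3)$ and its difference at most $2$. This is excluded.

The velocity surface is thus part of a hyperboloid
\[
\langle\dot z-c(z),\dot z-c(z)\rangle=1,
\]
where $c$ is a vector field and $\langle\cdot,\cdot\rangle$ is a Lorentzian metric of signature $(+,+,-)$ on the $z$-manifold. Along a straight line in this surface with the direction $\ell$, we have
\begin{equation}\label{eq:null}
\langle\ell,\ell\rangle=0,\qquad \langle\dot z-c,\ell\rangle=0 .
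\end{equation}

\emph{Step 3: $c$ is a conformal Killing field.} Let $\nabla$ be the Levi-Civita connection, and let $\chi(z)$ be any function with a null gradient $\ell$. Then $\nabla_\ell\ell=\frac12\mathrm{grad}\langle\ell,\ell\rangle=0$, and therefore
\begin{equation}\label{eq:kill}
\Lie_\ell\Lie_c\chi=\langle\nabla_\ell c,\ell\rangle .
\end{equation}
Since $\langle\beta,\beta\rangle=\langle\beta,\partial_w\beta\rangle=0$, the gradient of $\varphi(\cdot,w)$ is collinear with $\beta$. We rescale $v$ so that it equals $\beta$. Then \eqref{eq:null} gives $\Lie_\alpha\varphi=\Lie_c\varphi$, and \eqref{eq:phi} and \eqref{eq:kill} give $\langle\nabla_\beta c,\beta\rangle=0$.

As $w$ varies, the direction of $\beta$ sweeps out an arc of the conic of null directions. A quadratic form that vanishes on such an arc vanishes on the whole conic. Hence $\langle\nabla_\ell c,\ell\rangle=0$ for every null vector $\ell$.

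\emph{Step 4: A flat output from the other ruling.} The direction $g(z,s)$ of the other family of lines is null as well. Fix a point $(z_0,s_0)$. There is a local family of functions $\chi(z,\sigma)$ with null gradients $\ell(z,\sigma)$ such that $\ell\wedge\partial_\sigma\ell\ne0$ and $\ell(z_0,\sigma_0)$ is collinear with $g(z_0,s_0)$. To construct it, take a spacelike surface through $z_0$ with coordinates $(z^1,z^2)$. Prescribe $\chi=z^1\cos\sigma+z^2\sin\sigma$ on this surface, and solve the non-characteristic Cauchy problem for $\langle\mathrm{grad}\chi,\mathrm{grad}\chi\rangle=0$ with the appropriate root for the normal derivative.

Both $s$ and $\sigma$ are local parameters of the conic of null directions. Requiring that $\ell(z,\sigma)$ and $g(z,s)$ be collinear therefore defines new coordinates $(z,\sigma)$ for the system with four states, and $\dot\sigma$ is an input of that system.

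Let primes denote $\partial_\sigma$ at fixed $z$. The vectors $\ell$ and $\ell'$ span $\ell^\perp$. Since $\ell'$ is spacelike, $\langle\ell,\ell''\rangle=-\langle\ell',\ell'\rangle\ne0$. So $(\sigma,\chi,\chi',\chi'')$ are state coordinates, and the first integrals of $\ell$ are the functions of $(\sigma,\chi,\chi')$. By \eqref{eq:kill} and Step~3, $\Lie_c\chi$ is such a first integral. Using \eqref{eq:null}, \eqref{eq:red} and $\langle\ell',g\rangle=0$, we obtain
\begin{align*}
\dot\chi&=\Lie_c\chi+\chi'\dot\sigma=A(\sigma,\chi,\chi')+\chi'\dot\sigma,\\
\tfrac{\D}{\D t}\chi'&=\langle\ell',a\rangle+\chi''\dot\sigma=B(\sigma,\chi,\chi',\chi'')+\chi''\dot\sigma
\end{align*}
with suitable functions $A$ and $B$. For generic values of the input $\dot\sigma$, the first equation can be solved for $\chi'$ and the second for $\chi''$. Thus $(\sigma,\chi)$ is a flat output of the system with four states, with $R\le(3,3)$ and a difference of at most $2$. This is a contradiction.\hfill\QED

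\subsection*{Proof of Lemma \ref{lem:add}}
\noindent
Let $R'$ be the multi-index of $y$ for the prolonged system. The velocity surface of that system is the product of a curve with nowhere vanishing curvature and the $\dot w$-axis. Every straight line in it is therefore parallel to this axis. Applying (P1) to $\zeta=(x,w)$ shows that $x$ does not depend on $y^j_{r'_j-1}$ for $j=1,2$. Hence $R\le R'-1$. The reverse inequality is part of (P2).\hfill\QED

\end{document}
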